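# Patient People Need Not Learn Either: Smooth Solutions and Learning Traps for Discount Factors Near One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loertscher and McLennan (2020) showed that smooth solutions of dynamic programs, and the learning traps of a myopic Bayesian, persist when the discount factor $\delta$ is sufficiently near zero. We remove the restriction to small $\delta$ from both results. First, the value and policy functions are smooth, with uniform bounds, whenever $s\delta/(1-\delta)$ is below a constant, where $s$ measures the drift and variance of one step of the state. The order of this bound is optimal. Second, a learning problem with finitely many parameters has a critical discount factor. Above it the trap is absent. At every discount factor below it, the optimal policy is differentiable at the critical belief, a Riccati equation gives the derivative, and Lyapunov exponents test for a trap. We deduce Loertscher and McLennan's conjecture that traps occur at every $\delta<1$ when learning is slow. We also compute the critical discount factor exactly in a two-parameter family, and show that patience can create a trap.

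**Keywords:** Bayesian learning, learning traps, dynamic programming, Riccati equations.

**JEL Classification:** C61, D83.

## 1 Introduction

This paper concerns discounted dynamic programs, especially those whose state is a belief about an unknown parameter. Its starting point is Loertscher and McLennan (2020), henceforth LM. They prove that the solution of a smooth program stays smooth when the discount factor $\delta$ moves slightly away from zero. They infer that a nearly myopic decision maker can fall into a *learning trap*: with positive probability, her beliefs converge to a point at which her action reveals nothing. In their Section 7 they conjecture that this can happen at any $\delta<1$ if learning is slow enough.

We make two contributions. The first extends the smoothness theorem to discount factors near one. The second describes optimal behavior near a potential trap at every discount factor short of the one at which the uninformative action ceases to be optimal there. The conjecture follows, with the best possible rate.

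### 1.1 Smooth Solutions

Put $\kappa=\delta/(1-\delta)$. We attach to a transition function a *speed* $s$, which is roughly the drift plus the variance of one step, measured in a smooth norm. Theorem 1 says that the solution is smooth when $\kappa s$ is below a constant. LM's hypothesis implies that the speed is finite, so their Theorem 1 is a special case.

In LM's examples beliefs move by steps of order $\alpha$, and the speed is of order $\alpha^2$. We therefore obtain smoothness for all $\delta\le 1-C\alpha^2$. This is optimal up to the constant: with two parameters, no optimal policy is even continuous when $\delta\ge 1-c\alpha^2$.

### 1.2 Learning Traps

Suppose that the myopic action $a^*$ at a belief $\omega^*$ is uninformative. Let $\delta^*$ be the supremum of the discount factors for which $a^*$ is optimal at $\omega^*$. Theorem 2 computes the derivative of the optimal policy at $\omega^*$ for every $\delta<\delta^*$. It has no smallness hypothesis, and does not require the policy to be continuous elsewhere. Theorem 3 turns this derivative into a test for a trap, and rules out a trap for $\delta>\delta^*$. Theorem 4 proves the conjecture.

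In every nonsingular member of LM's class of examples there is a trap for all $\delta<\delta^*$ (Theorem 5). With two parameters and $\alpha\le 1/2$, there is a trap if and only if
$$\delta\le \frac{1}{1+4\alpha^2\gamma^4},$$
where $\gamma$ is the nontrivial singular value of the matrix defining the example. Outside this class, a patient decision maker can be trapped at a belief that repels a myopic one (Proposition 6.1).

### 1.3 Related Literature

Blume et al. (1982) and Santos (1991) obtain smooth policies under hypotheses that make the optimal action unique at all discount factors, which fails in learning problems. Araujo (1991) shows that higher derivatives need not exist even under concavity. From LM we take the idea of a set of candidate value functions, defined by a Lipschitz bound on derivatives, that the Bellman operator preserves. To preserve it when $\delta$ is near one, we absorb first order errors into a variance. This is a discrete form of Bernstein's method. Krylov (2007) uses that method for first and second differences of solutions of difference Bellman equations, and Gyöngy and Krylov (2009) treat all orders for linear schemes.

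Incomplete learning goes back to Rothschild (1974). McLennan (1984) and Harrison et al. (2012) study traps with two parameters, for impatient and myopic sellers. Keller and Rady (1999) anticipate the division into two regimes according to the discount rate, in continuous time with two states. Kaji et al. (2026) obtain incorrect learning at every discount factor in a Gaussian regression, and they too approximate the optimal policy locally instead of proving it smooth. Their parameters form a continuum and their approximation concerns concentrated beliefs. Here the limiting belief is a fixed point in the interior of a simplex, and enough patience removes the trap.

Several of our tools are familiar. The convexity arguments in Lemma 3.1(a) and Theorem 3(c) are in the tradition of Easley and Kiefer (1988) and Aghion et al. (1991). Smith and Sørensen (2000) linearize belief dynamics at a confounding belief, and small powers of the distance are standard Lyapunov functions (Khasminskii, 2012). Riccati equations with multiplicative noise go back to Wonham (1968). Proposition 5.1(b) adapts the numerical radius condition of Ando (1973) and Engwerda et al. (1993).

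### 1.4 Plan of the Paper

Section 2 states Theorem 1, whose proof is in Appendix A. Section 3 sets up the learning model, and Section 4 proves Theorems 2 and 3 without using Theorem 1. Section 5 derives algebraic tests and proves the conjecture. Section 6 treats examples, and Section 7 lists what remains open.

## 2 Dynamic Programs with Slow Transitions

### 2.1 Notation

Fix an integer $r\ge2$. A *domain* is a compact subset of a Euclidean space that equals the closure of its interior. A continuous function $\varphi$ on a domain is $C^{r,1}$ if it is $C^r$ in the interior and its partial derivatives of orders $0,\dots,r$ have Lipschitz extensions to the domain. (LM say "weakly $C^{r,1}$.") The vector of these derivatives is the *jet* $j\varphi$. With $|\cdot|$ the Euclidean norm, let
$$|\varphi|_r=\sup|j\varphi|,\qquad \|\varphi\|=\max\{|\varphi|_r,\operatorname{Lip}(j\varphi)\}.$$
A prime denotes the transpose, and $\preceq$ is the semidefinite order. The letters $c$ and $C$ denote positive constants that may change from line to line.

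### 2.2 The Program

The states and actions form domains $\Omega$ and $A$. There is a reward $u:\Omega\times A\to\mathbb R$ and a transition function $Q$. Let $KV(\omega,a)=\int V\,dQ(\omega,a)$. For $\delta\in(-1,1)$, the value function, normalized by $1-\delta$, is the unique bounded solution of
$$V_\delta(\omega)=\max_a u_\delta(\omega,a),\qquad u_\delta=(1-\delta)u+\delta KV_\delta .$$
Equivalently,
$$V_\delta=\max_a\,[\,u+\kappa(KV_\delta-V_\delta)\,].\tag{2.1}$$
An action is *optimal* if it attains this maximum. As in LM, $u$ satisfies the *standard conditions* if each $u(\omega,\cdot)$ has exactly one maximizer $\pi_0(\omega)$, that point is interior to $A$, and the Hessian $\partial_{aa}u$ is negative definite there.

### 2.3 Smooth Solutions

Fix $\Lambda>0$.

**Definition 2.1.** *$Q$ has* speed at most $s$ *if $K=K_0+K_1$, where*
$$K_0V(\omega,a)=\mathbb E\big[\rho(\omega,a,\xi)\,V(\omega+g(\omega,a,\xi))\big]$$
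*for a random element $\xi$ and measurable functions $\rho$ and $g$, and the following hold.*

*(i) $\rho\ge0$ and $\mathbb E\rho=1$. The random variables $G=\|g(\cdot,\xi)\|$ and $R=\|\rho(\cdot,\xi)-1\|$ are at most $\Lambda$.*

*(ii) For interior $(\omega,a)$, the segment from $\omega$ to $\omega+g$ lies in the interior of $\Omega$.*

*(iii) For some $s_1$ and all $V\in C^{r,1}$, $\|K_1V\|\le s_1\|V\|$ and $|K_1V|_r\le s_1|V|_r$.*

*(iv) $s_1+\|\mathbb E[\rho g]\|+\mathbb E[G(G+R)]\le s$.*

**Theorem 1.** *Let $u\in C^{r,1}(\Omega\times A)$ satisfy the standard conditions. There are $\varepsilon,M>0$, depending only on $\Omega$, $A$, $r$, $u$ and $\Lambda$, with the following property. If $Q$ has speed at most $s$, $\delta\in[0,1)$, and $\kappa s\le\varepsilon$, then:*

*(a) $V_\delta$ and $u_\delta$ are $C^{r,1}$, $\|V_\delta\|\le M$, and $u_\delta$ satisfies the standard conditions;*

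*(b) the unique optimal policy $\pi_\delta$ is $C^{r-1,1}$, and $|\pi_\delta-\pi_0|_{r-1}\le M\kappa s$;*

*(c) on a neighborhood of $\delta$ in $(-1,1)$, part (a) and the smoothness of the policy continue to hold, and these three functions are Lipschitz in the discount factor for $|\cdot|_r$, $|\cdot|_r$ and $|\cdot|_{r-1}$ respectively.*

LM assume that $Q$ is "$r$th order smoothing." This requires $K$ to be continuous for $|\cdot|_r$ and, locally, to preserve boundedness for $\|\cdot\|$. Being linear, $K$ is then bounded for both norms, so $Q$ has finite speed with $g=0$ and $\rho=1$. Their Theorem 1 is therefore part (c) at $\delta=0$. (Its statement gives the policy $r$ derivatives, but its proof and their Theorem B1 give $r-1$.)

## 3 The Learning Model

The parameter set $\Theta$ and the outcome set $Y$ are finite, with $|\Theta|\ge2$. The state space is the simplex $\Omega=\Delta(\Theta)$, viewed in its affine hull. Action $a$ yields outcome $y$ with probability $q_\theta(y|a)>0$, and $u(\omega,a)=\sum_\theta\omega_\theta u_\theta(a)$. Write $q(y|\omega,a)=\sum_\theta\omega_\theta q_\theta(y|a)$. Bayes' rule moves the belief from $\omega$ to $\omega+g$, where
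$$g_\theta(\omega,a,y)=\omega_\theta\,\frac{q_\theta(y|a)-q(y|\omega,a)}{q(y|\omega,a)}.\tag{3.1}$$

**Proposition 3.1.** *Consider models indexed by $\alpha\in(0,1]$ in which the $q_\theta(y|\cdot)$ are uniformly bounded in $C^{r,1}$ and uniformly positive. If $\|q_\theta(y|\cdot)-q_{\tilde\theta}(y|\cdot)\|=O(\alpha)$ for all $\theta,\tilde\theta,y$, the speed is $O(\alpha)$. If $\|q_\theta(y|\cdot)-p_y\|=O(\alpha)$ for a fixed distribution $p$, it is $O(\alpha^2)$.*

*Proof.* Let $\xi\in Y$ have law $p$, taking $p$ uniform in the first case. Set $\rho=q(\xi|\omega,a)/p_\xi$ and $K_1=0$. Then $\mathbb E[\rho g]=0$ and $G=O(\alpha)$, while $R$ is $O(1)$ in the first case and $O(\alpha)$ in the second. Updating preserves full support, which gives (ii). □

From now on we assume only the following. The $u_\theta$ are $C^2$ and the $q_\theta(y|\cdot)$ are $C^1$ on a neighborhood of $A\subset\mathbb R^m$. The reward $u$ satisfies the standard conditions. There is a full support belief $\omega^*$ at which $a^*=\pi_0(\omega^*)$ is *uninformative*, meaning that $q_\theta(y|a^*)=p_y$ for all $\theta$.

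Let $\mathbb R^\Theta_0$ be the space of vectors whose coordinates sum to zero, and write
$$x=\omega-\omega^*\in\mathbb R_0^\Theta,\qquad b=a-a^*,\qquad h(\omega,a)=u(\omega,a)-u(\omega,a^*).$$
By (3.1), $|g|\le C|b|$ everywhere. As $(x,b)\to0$,
$$h=2\langle b,Nx\rangle-\langle b,Hb\rangle+o(|x|^2+|b|^2),\qquad g(\omega,a,y)=B_yb+o(|b|).\tag{3.2}$$
Here $H=-\frac12\partial_{aa}u(\omega^*,a^*)\succ0$, $Nx=\frac12\sum_\theta x_\theta\nabla u_\theta(a^*)$, and $B_y=\partial_ag(\omega^*,a^*,y)$. Since beliefs form a martingale, $\sum_yp_yB_y=0$.

A *strategy* $\psi$ assigns an action to each finite history of outcomes. For $\delta\in[0,1)$, its gain over playing $a^*$ forever is
$$J(\omega,\psi)=(1-\delta)\,\mathbb E_\omega\sum_t\delta^th(\omega_t,a_t)=\sum_\theta\omega_\theta J_\theta(\psi),$$
where $J_\theta(\psi)=(1-\delta)\mathbb E_\theta\sum_t\delta^t(u_\theta(a_t)-u_\theta(a^*))$. The maximal gain $W_\delta=V_\delta-u(\cdot,a^*)$ is continuous, and
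$$W_\delta=\max_a\,[\,h+\kappa(KW_\delta-W_\delta)\,].\tag{3.3}$$
A continuous $\Phi$ is a *supersolution* if $h+\kappa(K\Phi-\Phi)\le\Phi$ on $\Omega\times A$. In that case $W_\delta\le\Phi$, because the Bellman operator is a monotone contraction.

**Lemma 3.1.** *(a) $KW_\delta\ge W_\delta\ge0$, and $W_\delta$ is nondecreasing in $\delta$. The action $a^*$ is optimal at $\omega$ if and only if $W_\delta(\omega)=0$.*

*(b) $h-2W_0\le-c|b|^2$ on $\Omega\times A$.*

*Proof.* (a) $W_\delta$ is a maximum of linear functions, one of which is zero. It is thus nonnegative and convex, and Jensen's inequality gives $KW_\delta\ge W_\delta$. Consequently it is a supersolution for every smaller discount factor. The bracket in (3.3) vanishes at $a^*$.

(b) The standard conditions and compactness give $W_0(\omega)-h(\omega,a)\ge2c|a-\pi_0(\omega)|^2$. Add this inequality to its instance $a=a^*$. □

The *critical discount factor* is
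$$\delta^*=\sup\{\delta\in[0,1):W_\delta(\omega^*)=0\}.$$
Put $\kappa^*=\delta^*/(1-\delta^*)$. Proposition 5.1 will show that $\delta^*>0$.

## 4 Optimal Behavior Near the Critical Belief

For a positive semidefinite operator $P$ on $\mathbb R_0^\Theta$, let
$$X(P)=H-\kappa\sum_yp_yB_y'PB_y .$$
The relevant Riccati equation is
$$P=N'X(P)^{-1}N,\qquad X(P)\succ0.\tag{4.1}$$

**Theorem 2.** *If $0\le\delta<\delta^*$, then (4.1) has a least solution $P_\delta$, and $W_\delta(\omega^*+x)=\langle x,P_\delta x\rangle+o(|x|^2)$. Uniformly over the optimal actions $a$ at $\omega^*+x$,*
$$a=a^*+F_\delta x+o(|x|),\qquad F_\delta=X(P_\delta)^{-1}N.$$

The argument shows first that experimentation at $\omega^*$ loses an amount proportional to its total squared size. This controls the error in truncating the horizon, and finite horizon problems can be expanded directly. Constants in the proof may depend on $\delta$.

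*Proof.* Let $D(\omega,\psi)=(1-\delta)\mathbb E_\omega\sum_t\delta^t|b_t|^2=\sum_\theta\omega_\theta D_\theta(\psi)$.

*Step 1.* We claim that for every strategy,
$$J(\omega^*,\psi)\le-cD(\omega^*,\psi).\tag{4.2}$$
For $\delta=0$ this is Lemma 3.1(b). Otherwise choose $\delta_1\in(\delta,\delta^*)$, with corresponding $\kappa_1$. Define $\tau\in(0,1)$ by $\tau(\kappa_1/\kappa-1)=2(1-\tau)$, and put $\Phi=\tau(\kappa_1/\kappa)W_{\delta_1}$. Equation (3.3) at $\delta_1$ gives $\kappa(K\Phi-\Phi)\le\tau(W_{\delta_1}-h)$. By Lemma 3.1,
$$h+\kappa(K\Phi-\Phi)-\Phi\le(1-\tau)(h-2W_{\delta_1})\le-c|b|^2 .$$
That is, $(1-\delta)(h+c|b|^2)+\delta K\Phi\le\Phi$. Iterating along $\psi$ and using $\Phi(\omega^*)=0$ gives (4.2).

*Step 2.* Write $D^*=D(\omega^*,\psi)$. Since $\omega^*$ has full support, $D_\theta\le CD^*$. Since $u_\theta$ is Lipschitz, the Cauchy–Schwarz inequality gives $|J_\theta|\le C\sqrt{D^*}$. Linearity in the prior and (4.2) now yield
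$$J(\omega^*+x,\psi)\le-cD^*+C|x|\sqrt{D^*}.$$
It follows that $W_\delta\le C|x|^2$ on all of $\Omega$, and that
$$J(\omega,\psi)\ge0\quad\Longrightarrow\quad D(\omega,\psi)\le C|x|^2\ \text{ and }\ |b_0|\le C|x|.\tag{4.3}$$

*Step 3.* Let $W^T$ be the maximal gain among strategies that play $a^*$ from date $T$ on. Then $W^0=0$, $W^T\le W^{T+1}\le W_\delta$, and
$$W^{T+1}=\max_a\,[(1-\delta)h+\delta KW^T].\tag{4.4}$$
Follow an optimal strategy from $\omega$. Truncating it at $T$ shows that
$$W_\delta(\omega)-W^T(\omega)\le\delta^T\mathbb EW_\delta(\omega_T)\le C\delta^T\mathbb E|x_T|^2.$$
Orthogonality of martingale increments gives $\mathbb E|x_T|^2\le|x|^2+C\sum_{t<T}\mathbb E|b_t|^2$. Summing over $T$ and using (4.3), we get $\sum_T(W_\delta-W^T)\le C|x|^2$. The summands are nonincreasing, so
$$0\le W_\delta-W^T\le \frac{C|x|^2}{T+1}.\tag{4.5}$$

*Step 4.* If $\Phi=\langle x,Px\rangle+o(|x|^2)$, then (3.2) and $\sum p_yB_y=0$ give
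$$(1-\delta)h+\delta K\Phi=\delta\langle x,Px\rangle+(1-\delta)\big[2\langle b,Nx\rangle-\langle b,X(P)b\rangle\big]+o(|x|^2+|b|^2).\tag{4.6}$$
We show by induction that $W^T=\langle x,P^Tx\rangle+o(|x|^2)$, starting with $P^0=0$. Apply (4.2) to the strategy that plays $a$ and then attains $W^T$. This gives
$$(1-\delta)h(\omega^*,a)+\delta KW^T(\omega^*,a)\le-c(1-\delta)|b|^2 .$$
By (4.6), $X(P^T)\succeq cI$, with $c$ independent of $T$. Every maximizer in (4.4) begins a strategy with nonnegative gain, so it satisfies $|b|\le C|x|$ by (4.3). Maximizing (4.6) therefore gives the expansion of $W^{T+1}$, with
$$P^{T+1}=\delta P^T+(1-\delta)N'X(P^T)^{-1}N.\tag{4.7}$$

The $P^T$ are nondecreasing and bounded. Their limit $P_\delta$ satisfies $X(P_\delta)\succeq cI$ and solves (4.1). The right side of (4.7) is monotone in $P^T$, so any other solution dominates every $P^T$, and hence $P_\delta$. The expansion of $W_\delta$ follows from (4.5).

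Finally, apply (4.6) to $\Phi=W_\delta$ at an optimal action, where $|b|\le C|x|$. The left side equals $W_\delta(\omega)$. Completing the square gives
$$\langle b-F_\delta x,\,X(P_\delta)(b-F_\delta x)\rangle=o(|x|^2).\qquad\square$$

To first order, outcome $y$ multiplies $x$ by
$$M_y=I+B_yF_\delta.$$
Let $M^{(k)}=M_{y_k}\cdots M_{y_1}$, where the $y_i$ are independent with law $p$. Define the Lyapunov exponents
$$\lambda^+=\inf_{k\ge1}\frac1k\max_{|\sigma|=1}\mathbb E\ln|M^{(k)}\sigma|,\qquad \lambda^-=\sup_{k\ge1}\frac1k\min_{|\sigma|=1}\mathbb E\ln|M^{(k)}\sigma| .$$
LM's Theorems 2 and 3 use the signs of the terms with $k=1$. Following them, we call $\omega^*$ a *learning trap* if $\mathbb P(\omega_t\to\omega^*)>0$ for some prior $\omega_0\ne\omega^*$.

**Theorem 3.** *Suppose that an optimal action is chosen in every period.*

*(a) If $\delta<\delta^*$ and $\lambda^+<0$, there are $C,\eta>0$ such that $\mathbb P(\omega_t\to\omega^*)\ge1-C|\omega_0-\omega^*|^\eta$. In particular, $\omega^*$ is a learning trap.*

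*(b) If $\delta<\delta^*$ and $\lambda^->0$, then $\mathbb P(\omega_t\to\omega^*\text{ and }\omega_t\ne\omega^*\text{ for all }t)=0$ for every prior.*

*(c) If $\delta>\delta^*$, then $\mathbb P(\omega_t\to\omega^*)=0$ for every prior.*

*Proof.* Let $\delta<\delta^*$ and fix $k$. By Theorem 2 and (3.2), the outcomes $y_1,\dots,y_k$ carry $x$ to $M^{(k)}x+o(|x|)$, and they have probability $\prod p_{y_i}+o(1)$, as $x\to0$.

(a) Choose $k$ with $\mathbb E\ln|M^{(k)}\sigma|<0$ on the unit sphere. By compactness there is $\epsilon>0$ with $\max_\sigma\mathbb E\ln(|M^{(k)}\sigma|+\epsilon)<0$. These logarithms are uniformly bounded, so $\max_\sigma\mathbb E(|M^{(k)}\sigma|+\epsilon)^\eta<1$ for small $\eta>0$. Hence there are $r_0>0$ and $\beta\in(0,1)$ such that
$$\mathbb E_t|x_{t+k}|^\eta\le\beta|x_t|^\eta\quad\text{whenever }|x_t|<r_0,$$
where $\mathbb E_t$ conditions on the history at date $t$.

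Stop the process $\beta^{-i}|x_{ik}|^\eta$ when first $|x_{ik}|\ge r_0$. The result is a nonnegative supermartingale, so the probability of ever stopping is at most $(|x_0|/r_0)^\eta$. It is almost surely bounded, so $x_{ik}\to0$ if it never stops. Since $|x_{t+1}|\le C|x_t|$ near $\omega^*$, the whole sequence then converges.

(b) Choose $k$ with $\min_\sigma\mathbb E\ln|M^{(k)}\sigma|>0$. All the products are then invertible, and the logarithms are bounded. As in (a), there are $\eta,r_0>0$ with $\mathbb E_t|x_{t+k}|^{-\eta}\le|x_t|^{-\eta}$ for $0<|x_t|<r_0$. Started at any date in this punctured ball and stopped on leaving it, $|x_{ik}|^{-\eta}$ is a nonnegative supermartingale. It therefore tends to infinity with probability zero. Take the union over starting dates.

(c) Along the path,
$$W_\delta(\omega_t)-h(\omega_t,a_t)=\kappa\big(\mathbb E_tW_\delta(\omega_{t+1})-W_\delta(\omega_t)\big)\ge0.$$
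The expectations of these terms telescope and so have a finite sum. Thus
$$W_\delta(\omega_t)-h(\omega_t,a_t)\to0\quad\text{almost surely.}\tag{4.8}$$
Since $h\le W_0$ and $W_\delta(\omega^*)>0=W_0(\omega^*)$, this is incompatible with $\omega_t\to\omega^*$. □

## 5 Algebraic Tests and Slow Learning

We first locate $\delta^*$. Define $w\ge0$ by
$$w^2=\max_{0\ne z\in\mathbb C^m}\frac{\sum_yp_y|\bar z'NB_yz|^2}{(\bar z'Hz)^2}.$$
Because $z$ ranges over complex vectors, $w>0$ as soon as some $NB_y\neq0$.

**Proposition 5.1.** *(a) Let $\mu,\nu,v>0$ be such that, on $\Omega\times A$,*
$$h\le-\mu|b|^2+2\nu|x||b|\quad\text{and}\quad\sum_yq(y|\omega,a)|g(\omega,a,y)|^2\le v|b|^2 .$$
*If $\kappa\le\mu^2/(4\nu^2v)$, then $W_\delta\le(2\nu^2/\mu)|x|^2$. Hence $\kappa^*\ge\mu^2/(4\nu^2v)$.*

*(b) $\kappa^*\le1/(4w^2)$.*

Constants as in (a) always exist, by Lemma 3.1(b) at $\omega^*$ and Lipschitz continuity.

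*Proof.* (a) For $\Phi=(2\nu^2/\mu)|x|^2$ we have $\kappa(K\Phi-\Phi)\le\frac\mu2|b|^2$. Since $-\frac\mu2|b|^2+2\nu|x||b|\le\Phi$, it is a supersolution.

(b) For $\kappa<\kappa^*$, the matrix $X=X(P_\delta)\succ0$ satisfies $H=X+\kappa\sum p_y(NB_y)'X^{-1}NB_y$. By Cauchy–Schwarz,
$$\bar z'Hz\ge\bar z'Xz+\kappa\frac{\sum p_y|\bar z'NB_yz|^2}{\bar z'Xz}\ge2\Big(\kappa\sum p_y|\bar z'NB_yz|^2\Big)^{1/2}.$$
Thus $4\kappa w^2\le1$. □

With two outcomes, $Y=\{\mathbf S,\mathbf F\}$, eigenvalues suffice to test the exponents. Put $Z=B_{\mathbf S}F_\delta$, $\xi_{\mathbf S}=1$ and $\xi_{\mathbf F}=-p_{\mathbf S}/p_{\mathbf F}$, so that $M_y=I+\xi_yZ$. Let $\chi(z)=\sum_yp_y\ln|1+\xi_yz|$.

**Proposition 5.2.** *If $\chi<0$ at every complex eigenvalue of $Z$, then $\lambda^+<0$. If $\chi>0$ at every eigenvalue, then $\lambda^->0$.*

*Proof.* Split the complexified space into generalized eigenspaces of $Z$. Given $\epsilon>0$, the one belonging to $z$ has a norm in which $Z-zI$ is so small that $M_y$ multiplies lengths by a factor within $\epsilon$ of $|1+\xi_yz|$.

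In the first case choose $\epsilon,\eta>0$ with $\sum p_y(|1+\xi_yz|+\epsilon)^\eta<1$ for each eigenvalue. Then $\mathbb E|M^{(k)}\sigma|^\eta\to0$ uniformly in $\sigma$, and Jensen's inequality gives $\lambda^+<0$.

In the second case choose $\epsilon$ with $\sum p_y\ln(|1+\xi_yz|-\epsilon)>0$ for each eigenvalue. Following the largest component of $\sigma$ gives $\mathbb E\ln|M^{(k)}\sigma|\ge ck-C$. □

We now adopt the framework of LM's Section 5. The probabilities $q_\theta(y|a)$ depend on $\alpha\ge0$ and are positive and jointly $C^2$ in $(a,\alpha)$. They equal $p_y$ at $a^*$ for all $\alpha$, and every action is uninformative at $\alpha=0$. We hold $u$ fixed; positive affine transformations depending on $\alpha$ would not affect behavior.

Then $B_y=\alpha\bar B_y+o(\alpha)$. With $Z_y=\bar B_yH^{-1}N$, LM's condition for a myopic trap (their Proposition 5.1) is
$$\sum_yp_y\big(|Z_y\sigma|^2-2\langle\sigma,Z_y\sigma\rangle^2\big)<0\quad\text{for all unit vectors }\sigma.\tag{5.1}$$

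**Theorem 4.** *Under (5.1) there are $c,C>0$ such that the following holds for all sufficiently small $\alpha>0$. The belief $\omega^*$ is a learning trap for every $\delta\in[0,1-C\alpha^2]$, and for no $\delta\in[1-c\alpha^2,1)$.*

*Proof.* Each difference $q_\theta-q_{\tilde\theta}$ vanishes at $\alpha=0$, and its derivative in $\alpha$ is Lipschitz in $a$ and vanishes at $a^*$. It is therefore $O(\alpha|b|)$. So Proposition 5.1(a) applies with fixed $\mu,\nu$ and with $v=O(\alpha^2)$.

When $\kappa\alpha^2$ is small it follows that $\delta<\delta^*$ and $P_\delta\preceq(2\nu^2/\mu)I$, whence $F_\delta=H^{-1}N+O(\kappa\alpha^2)$. Thus $M_y=I+\alpha\tilde Z_y$, where $\sum p_y\tilde Z_y=0$ and $\tilde Z_y\to Z_y$ as $(\alpha,\kappa\alpha^2)\to0$. Taylor's theorem gives, uniformly in $\sigma$,
$$\sum_yp_y\ln|M_y\sigma|=\frac{\alpha^2}2\sum_yp_y\big(|\tilde Z_y\sigma|^2-2\langle\sigma,\tilde Z_y\sigma\rangle^2\big)+O(\alpha^3).$$
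This is negative when $\alpha$ and $\kappa\alpha^2$ are small, and Theorem 3(a) gives the first claim.

Condition (5.1) forces $N$ to be injective and some $\bar B_y$ to be nonzero. Hence $w\ge c\alpha$ for small $\alpha$. Proposition 5.1(b) gives $\kappa^*\le C/\alpha^2$, and Theorem 3(c) gives the second claim. □

## 6 Two Classes of Examples

### 6.1 The Examples of Loertscher and McLennan

There are $n\ge2$ parameters, $A=\Delta(\Theta)$, and $Y=\{\mathbf S,\mathbf F\}$. For a bistochastic matrix $\ell$ with positive entries,
$$u_i(a)=q_i(\mathbf S|a)=\tfrac12+\alpha\Big(\tfrac1{n^2}-\sum_j\ell_{ij}a_j^2\Big).$$
Any $\alpha>0$ that keeps these numbers in $(0,1)$ is allowed. The reward is strictly concave and quadratic in $a$, with maximizer proportional to $(1/(\ell'\omega)_j)_j$, so the standard conditions hold. Both $\omega^*$ and $a^*$ are the barycenter. Let $\gamma=\gamma_1\ge\dots\ge\gamma_{n-1}$ be the singular values of $\ell$ on $\mathbb R^\Theta_0$.

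**Theorem 5.** *Suppose that $\ell$ is nonsingular.*

*(a) $\omega^*$ is a learning trap for every $\delta\in[0,\delta^*)$ and for no $\delta>\delta^*$.*

*(b) $\kappa^*\le n^4/(64\alpha^2\gamma^4)$. If $\alpha\le1/4$, then $\kappa^*\ge1/(27n^2\alpha^2\gamma^4)$.*

*(c) If $n=2$ and $\alpha\le1/2$, then $\delta^*=1/(1+4\alpha^2\gamma^4)$, and $\omega^*$ is also a trap at $\delta^*$. For $\delta>\delta^*$, beliefs converge almost surely to a vertex from every prior, and no optimal policy is continuous.*

*Proof.* On $\mathbb R_0^\Theta$, direct differentiation gives
$$H=\tfrac\alpha nI,\qquad N=-\tfrac\alpha n\ell',\qquad B_{\mathbf S}=-B_{\mathbf F}=-\tfrac{4\alpha}{n^2}\ell .$$
Put $\tau_i=4\alpha\gamma_i^2/n^2>0$.

(a) Let $\delta<\delta^*$. By (4.7), $P_\delta$ is diagonal in an orthonormal eigenbasis of $\ell\ell'$. Write its entries as $(\alpha/n)\gamma_i^2z_i$. Then (4.1) becomes
$$z_i(1-\kappa\tau_i^2z_i)=1.\tag{6.1}$$
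The least solution uses the smaller roots, so $1\le z_i\le2$. The eigenvalues of $Z$ are $\tau_iz_i$.

Let $\bar\ell$ be the largest entry of $\ell$. Then $\gamma^2\le\sum\ell_{ij}^2-1\le n\bar\ell-1$. Positivity of the probabilities at the vertices of $A$ gives $\alpha(\bar\ell-n^{-2})<1/2$. Therefore
$$\tau_i<\frac2n\cdot\frac{\bar\ell-n^{-1}}{\bar\ell-n^{-2}}\le\frac2{n+1}.$$
All eigenvalues of $Z$ thus lie in $(0,4/3)$, where $\chi(z)=\frac12\ln|1-z^2|<0$. Proposition 5.2 and Theorem 3 give (a).

(b) The upper bound is Proposition 5.1(b), since $w=\tau_1$. For the lower bound let $d_j=a_j^2-n^{-2}$, so that $|d|\le\frac32|b|$. We have $h=-\frac\alpha n|b|^2-\alpha\langle\ell'x,d\rangle$, so we may take $\mu=\alpha/n$ and $\nu=\frac34\alpha\gamma$.

Write $q_i$ for the success probabilities, $q$ for their mean under $\omega$, and $\bar q$ for their unweighted mean. When $\alpha\le1/4$ we have $q(1-q)\ge3/16$. The variance of the posterior is then
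$$\frac{\sum\omega_i^2(q_i-q)^2}{q(1-q)}\le\frac{16}3\sum(q_i-\bar q)^2\le\frac{16}3\alpha^2\gamma^2|d|^2\le12\alpha^2\gamma^2|b|^2 .$$
Apply Proposition 5.1(a).

(c) Rescale $x$ and $b$ to be scalars in $[-1,1]$. With suitable orientations the two success probabilities are $\frac12-\frac\alpha4(b^2\pm2\gamma b)$, and
$$h=-\tfrac\alpha4be,\qquad\text{where } e=b-2\gamma x.$$
The variance of the next value of $x$ is $(1-x^2)^2\alpha^2\gamma^2b^2/(1-4h^2)$. Take $\kappa=1/(4\alpha^2\gamma^4)$ and $\Phi=\frac\alpha2\gamma^2x^2$. Then
$$\Phi-h-\kappa(K\Phi-\Phi)\ge\Phi-h-\frac{\alpha b^2}{8(1-4h^2)}=\frac{\alpha e^2}8\Big(1-\frac{\alpha^2b^4}{4(1-4h^2)}\Big)\ge\frac{\alpha e^2}{10}.\tag{6.2}$$
The last inequality uses $\alpha\le1/2$ and $|e|\le3$, which give $4h^2\le9/16$. So $\Phi$ is a supersolution vanishing at $\omega^*$. Together with (b), this determines $\delta^*$.

For $\delta<\delta^*$, Theorem 2 gives $W_\delta=\frac\alpha4\gamma^2z_1x^2+o(x^2)$ in these coordinates. By (6.1), $z_1\to2$ as $\delta\uparrow\delta^*$. Since $W_\delta\le W_{\delta^*}\le\Phi$, we get $\Phi-W_{\delta^*}=o(x^2)$. At an action optimal for $\delta^*$, (6.2) yields
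$$(1+\kappa^*)W_{\delta^*}=h+\kappa^*KW_{\delta^*}\le h+\kappa^*K\Phi\le(1+\kappa^*)\Phi-\alpha e^2/10 .$$
Hence $b=2\gamma x+o(|x|)$. The proof of Theorem 3(a) needs only such an expansion. It applies with $Z=2\alpha\gamma^2\in(0,1)$, so there is a trap at $\delta^*$.

Now let $\delta>\delta^*$. Then $W_\delta>0$ everywhere, because $W_\delta\ge W_0>0$ for $x\ne0$. By (4.8), $|b_t|$ is eventually bounded away from zero. If beliefs converged to an interior point, both possible steps would then be bounded away from zero, which is absurd. So the martingale of beliefs converges to a vertex. Finally, the optimal actions at $x=\pm1$ are $b=\pm\gamma$, while $b=0$ is optimal nowhere. No optimal policy can be continuous. □

In these examples $u$ is a positive affine transformation of a function independent of $\alpha$, and the speed is $O(\alpha^2)$ by Proposition 3.1. Theorem 1 thus gives $C^{r,1}$ value functions for $0\le\delta\le1-C\alpha^2$, where $C$ depends on $r$ and $\ell$. Part (c) shows that this order is optimal. The hypothesis $\kappa\le\varepsilon/s$ cannot be replaced by $\kappa\le f(s)$ for any $f$ with $sf(s)\to\infty$ as $s\to0$.

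### 6.2 A Trap Created by Patience

**Proposition 6.1.** *There is a problem with three parameters and two outcomes in which $\omega^*$ is a learning trap at some positive discount factor, but not at discount factor zero.*

*Proof.* Let $A$ be the unit disk of $\mathbb R_0^\Theta$ and let $\omega^*$ be the barycenter. For a linear map $L$ on this plane, set
$$u_\theta(a)=2a_\theta-|a|^2,\qquad q_\theta(\mathbf S|a)=\tfrac12+\tfrac{3\alpha}2(La)_\theta .$$
Then $\pi_0(\omega)=x$, $a^*=0$, $H=N=I$, and $B_{\mathbf S}=-B_{\mathbf F}=\alpha L$. For small $k>0$, in orthonormal coordinates, take
$$L=\begin{pmatrix}1-k&-2\\ 1/2&1-k\end{pmatrix},\qquad\kappa=k/\alpha^2 .$$
Proposition 5.1(a) applies with $\mu=\nu=1$ and $v=O(\alpha^2)$. So for all small $k$ and $\alpha$ we have $\delta<\delta^*$ and $P_\delta\preceq2I$.

Equation (4.1) reads $P=(I-kL'PL)^{-1}$. Thus $F_\delta=P_\delta=I+kL'L+O(k^2)$, and this matrix does not depend on $\alpha$. At $k=0$ one has $\operatorname{tr}(L^2L'L)=9/2$. Hence
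$$\operatorname{tr}(L^2)=-4k+O(k^2),\qquad\operatorname{tr}\big((LP_\delta)^2\big)=5k+O(k^2).$$

Fix a small $k$. Both $L$ and $LP_\delta$ have conjugate eigenvalues near $1\pm i$. By the trace formulas, $\operatorname{Re}z^2<0$ for the eigenvalues of $L$, and $\operatorname{Re}z^2>0$ for those of $LP_\delta$. Now $\chi(\alpha z)=-\frac{\alpha^2}2\operatorname{Re}z^2+O(\alpha^4)$. For small $\alpha$, Proposition 5.2 gives $\lambda^->0$ at discount factor zero and $\lambda^+<0$ at $\delta$.

Myopic steps have size $O(\alpha|x|)$, so myopic beliefs never land on $\omega^*$ from elsewhere. Parts (a) and (b) of Theorem 3 finish the proof. □

LM also ask whether a myopically optimal policy can satisfy the one step repulsion condition of their Theorem 3. If rewards may be any function of the parameter and the action, it can. In the model above, let $L$ be a rotation through a right angle. Then $|M_y\sigma|=\sqrt{1+\alpha^2}$ at $\delta=0$ for all $y$ and all unit $\sigma$.

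## 7 Concluding Remarks

Smoothness and incomplete learning do not require the discount factor to be small. It suffices that the state move little over the effective horizon $1/(1-\delta)$. For traps even this is unnecessary, since the linearization is valid at every discount factor below $\delta^*$.

Some questions remain open. For $n\ge3$ we locate $\kappa^*$ in LM's examples only up to a factor depending on $n$. In general, Theorem 3 does not cover $\delta=\delta^*$, or the case $\lambda^-\le0\le\lambda^+$, which can arise when critical beliefs are not isolated. We have not carried Theorem 1 over to manifolds. Its constant depends on $r$, so it does not settle LM's question about infinite differentiability.

## A Proof of Theorem 1

The notation of Sections 3–6 is not used here. We state three lemmas, give the main argument, and then prove the lemmas. Constants denoted by $c$ or $C$, with or without numerical subscripts, depend only on $\Omega$, $A$, $r$, $u$ and $\Lambda$. In particular they do not depend on $s$, $\delta$, or the number $M$ below.

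### A1 Three Lemmas

To obtain part (c), we append to the state a coordinate $t\in[-1,1]$ that never changes. Write $x=(\omega,t)$, $z=(x,a)$, and $f(z,\xi)=(\omega+g,t)$. Jets contain derivatives in $\omega$ and $a$ only, but Lipschitz constants refer to all variables. Let $\iota$ turn a jet in $\omega$ into a jet in $(\omega,a)$ by inserting zeros.

For a function $V$ of $x$ with $\|V\|\le M$, put
$$v=jV,\qquad m(z)=\mathbb E[\rho\,v(f)],\qquad\Upsilon=jK_0V-\iota m .$$

**Lemma A1.** *(a) $|K_0V-V|\le CMs$ and $|\Upsilon|\le CMs$. The components of $\Upsilon$ of order less than $r$ are $CMs$-Lipschitz.*

*(b) For each constant $C_0$ there is a constant $C$ such that, whenever $|z-\hat z|\le C_0|x-\hat x|$,*
$$|m(z)-m(\hat z)|+C_0|\Upsilon(z)-\Upsilon(\hat z)|\le(1+Cs)M|x-\hat x| .$$

Part (b) is the heart of the proof. Estimating its two terms separately would give an error of order $\sqrt s$ instead of $s$.

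**Lemma A2.** *Let $U(x,a)$ be continuous, and $C^2$ in $a$ on the interior of $A$. Suppose that $U$, $\partial_aU$ and $\partial_{aa}U$ are uniformly within $\eta$ of $u$, $\partial_au$ and $\partial_{aa}u$, and that $\partial_aU$ is $(\|u\|+1)$-Lipschitz. If $\eta$ is below a positive constant, then $U(x,\cdot)$ has a unique maximizer $\pi(x)$. It is interior, $\partial_{aa}U\preceq-cI$ there, $|\pi-\pi_0|\le C\eta$, and $\pi$ is $C$-Lipschitz.*

**Lemma A3.** *There are smooth maps $\mathcal M$ and $\mathcal P$, defined on jets whose $aa$-block is invertible, with the following property. Let $\Psi(\omega,a)$ be $C^r$ on an open set, and let $\pi(\omega)$ be a continuous family of nondegenerate critical points of $\Psi(\omega,\cdot)$. Then $\Psi(\omega,\pi(\omega))$ is $C^r$ with jet $\mathcal M(j\Psi)$, and $\pi$ is $C^{r-1}$ with derivatives of positive order given by $\mathcal P(j\Psi)$. Here $j\Psi$ is evaluated at $(\omega,\pi(\omega))$. Moreover, for all such jets $w$, all jets $m$ in $\omega$, and all $\lambda>0$,*
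$$\mathcal M(\iota m+\lambda w)=m+\lambda\mathcal M(w),\qquad\mathcal P(\iota m+\lambda w)=\mathcal P(w).$$

### A2 The Main Argument

For $\zeta\in[0,1/2)$, define
$$\mathcal EV=\kappa K_1V+\zeta t(KV-V),$$
where the operators act at each fixed $t$. The second bound in Definition 2.1(iii) controls increments in $t$. Hence $\|\mathcal EV\|\le(2\kappa s+L_Q\zeta)\|V\|$ for some finite $L_Q$ depending on $Q$.

Let $\mathcal B=\{V:\|V\|\le M\}$. For $V\in\mathcal B$ put
$$U=u+\mathcal EV+\kappa(K_0V-V),\qquad\Psi=\delta V+(1-\delta)U,\qquad TV=\max_a\Psi .$$
Since $(1-\delta)\kappa=\delta$,
$$j\Psi=\delta\,\iota m+(1-\delta)w,\qquad w=ju+j\mathcal EV+\kappa\Upsilon .$$

Let $\eta=M(\kappa s+L_Q\zeta)$. By Lemma A1(a), $|U-u|$ and $|w-ju|$ are at most $C\eta$. The derivatives $\partial_aU$ and $\partial_{aa}U$ are components of $w$, and since $r\ge2$, the first is $(\|u\|+C\eta)$-Lipschitz. There is thus a constant $c_1$ such that, when $\eta\le c_1$, Lemma A2 applies and $\|\mathcal EV\|\le1$. We may also arrange that $w(x,\pi(x))$ lies in the compact convex set
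$$\{w:\ |w|\le\|u\|+1,\ w_{aa}\preceq-cI\}.$$
On this set $\mathcal M$ and $\mathcal P$ are bounded and Lipschitz.

With $z=(x,\pi(x))$, Lemma A3 gives
$$jTV(x)=\delta m(z)+(1-\delta)\mathcal M(w(z))$$
for interior $\omega$. The right side is continuous up to the boundary. Because $\pi$ is $C$-Lipschitz, Lemma A1(b) applies to pairs of points on its graph. For suitable constants we obtain
$$|jTV|\le\delta M+(1-\delta)C_1$$
and
$$\begin{aligned}|jTV(x)-jTV(\hat x)|&\le\delta\big(|m(z)-m(\hat z)|+C_0|\Upsilon(z)-\Upsilon(\hat z)|\big)+(1-\delta)C_1|x-\hat x|\\&\le\big[\delta M+(1-\delta)(C_2\kappa sM+C_1)\big]\,|x-\hat x| .\end{aligned}$$

Set $M=2C_1$ and $\varepsilon=\min\{1/(2C_2),\,c_1/(2M)\}$. Suppose that $\kappa s\le\varepsilon$, and take $\zeta$ with $ML_Q\zeta\le c_1/2$. Then $\eta\le c_1$, and the last two estimates give $T(\mathcal B)\subset\mathcal B$.

The set $\mathcal B$ is convex. It is compact in the supremum norm, by the Arzelà–Ascoli theorem applied to jets. The map $T$ is continuous in that norm, since $K$ and $K_0$ are Markov operators. Schauder's theorem, that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point, gives $V=TV$ in $\mathcal B$. This equation says that
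$$V=\max_a\,[\,u+\kappa_t(KV-V)\,],\qquad\kappa_t=\kappa+\zeta t>-\tfrac12 .$$
By uniqueness in (2.1), $V(\cdot,t)$ is the value function for $\delta_t=\kappa_t/(1+\kappa_t)\in(-1,1)$.

The function $u_{\delta_t}=\delta_tV+(1-\delta_t)U$ has a Lipschitz jet, and it satisfies the standard conditions by Lemma A2. The jet of order $r-1$ of the policy is $\big(\pi(x),\mathcal P(w(x,\pi(x)))\big)$, which is Lipschitz in $x=(\omega,t)$. Taking $\zeta>0$ proves (a), (c), and the first assertion of (b).

Finally take $\zeta=0$. The jet of $\pi_0$ is $\big(\pi_0,\mathcal P(ju(\omega,\pi_0))\big)$. Both $|\pi-\pi_0|$ and $|w(x,\pi)-ju(\omega,\pi_0)|$ are at most $CM\kappa s$. Enlarging the constant $M$ in the statement gives the rest of (b). □

### A3 Proofs of the Lemmas

*Proof of Lemma A1.* For a function of $z$, let $[\,\cdot\,]$ denote the larger of its supremum and its Lipschitz constant. The identities below are derived in the interior and extend by continuity.

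The chain rule gives $j(V\circ f)=(\iota+\Gamma)v(f)$. The entries of the matrix $\Gamma$ are polynomials in the derivatives of $g$, with no constant term. A component of $\Gamma v$ of order $k$ involves only components of $v$ of order at most $k$.

Leibniz's rule gives $j(\rho\varphi)=(\rho+\Xi)j\varphi$. The entries of $\Xi$ are multiples of derivatives of $\rho$ of positive order, so $\mathbb E\Xi=0$. The vector $\Xi j\varphi$ involves only derivatives of $\varphi$ of order less than $r$.

We claim that
$$[\Gamma]\le CG,\qquad[\Xi]\le CR,\qquad[\mathbb E(\rho\Gamma)]\le Cs.\tag{A.1}$$
Only the last bound needs comment. Let $\Gamma_1$ be the part of $\Gamma$ that is linear in $jg$. Then $[\rho\Gamma-\Gamma_1]\le CG(G+R)$. Also $\mathbb E\Gamma_1$ is linear in the jet of $\mathbb Eg=\mathbb E(\rho g)-\mathbb E((\rho-1)g)$, and $\|\mathbb Eg\|\le Cs$. This proves (A.1).

Put $e(z)=v(f)-v(x)$, so that $|e|\le MG$. For a multi-index $\nu$ of order less than $r$, Definition 2.1(ii) gives
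$$e_\nu(z)=\int_0^1\big\langle\nabla_\omega\partial^\nu V(\omega+\tau g,t),\,g\big\rangle\,d\tau .$$
Hence $[e_\nu]\le CMG$. For $\nu=0$ the same formula gives $|e_0-\langle\nabla_\omega V(x),g\rangle|\le MG^2$, and so $|K_0V-V|\le CMs$.

From $jK_0V=\mathbb E\big((\rho+\Xi)(\iota+\Gamma)v(f)\big)$ and $\mathbb E\Xi=0$ we obtain
$$\Upsilon=\mathbb E(\rho\Gamma)\,v(x)+\mathbb E\big(\Xi\Gamma v(f)\big)+\mathbb E(\Xi\iota e)+\mathbb E(\rho\Gamma e).\tag{A.2}$$
Each of the first three terms has $[\,\cdot\,]\le CMs$. The fourth is bounded by $CMs$, and its components of order less than $r$ are $CMs$-Lipschitz. This proves (a).

For (b), let $l=|x-\hat x|$, and let $\rho$ and $\Gamma$ be evaluated at $z$ unless indicated otherwise. Define
$$d=v(f(z))-v(f(\hat z)),\qquad\bar d=\mathbb E(\rho d),\qquad\sigma^2=\mathbb E\big(\rho|d-\bar d|^2\big).$$
Since $\rho(z)-\rho(\hat z)$ has mean zero,
$$m(z)-m(\hat z)=\bar d+\mathbb E\big((\rho(z)-\rho(\hat z))\,e(\hat z)\big).$$
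The last expectation has norm at most $CMsl$.

The increment of the fourth term of (A.2) equals
$$\mathbb E\Big(\big((\rho\Gamma)(z)-(\rho\Gamma)(\hat z)\big)e(\hat z)\Big)+\mathbb E(\rho\Gamma)\big(\bar d-v(x)+v(\hat x)\big)+\mathbb E\big(\rho\Gamma(d-\bar d)\big).$$
By (A.1), the first two summands have norm at most $CMsl$. By Cauchy–Schwarz, the third has norm at most $C\sqrt s\,\sigma$. The left side of (b) is therefore at most
$$|\bar d|+C\sqrt s\,\sigma+CMsl\le(1+Cs)^{1/2}\big(|\bar d|^2+\sigma^2\big)^{1/2}+CMsl .\tag{A.3}$$

Because the norm is Euclidean and $\rho$ is a probability density,
$$|\bar d|^2+\sigma^2=\mathbb E(\rho|d|^2)\le M^2\,\mathbb E\big(\rho|f(z)-f(\hat z)|^2\big).$$
Expand the last square. Its quadratic term satisfies $\mathbb E(\rho|g(z)-g(\hat z)|^2)\le Csl^2$. For the cross term,
$$\mathbb E\big(\rho(z)(g(z)-g(\hat z))\big)=\mathbb E(\rho g)(z)-\mathbb E(\rho g)(\hat z)-\mathbb E\big((\rho(z)-\rho(\hat z))g(\hat z)\big),$$
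which has norm at most $Csl$. Hence $|\bar d|^2+\sigma^2\le(1+Cs)M^2l^2$. Substituting in (A.3) proves (b). □

*Proof of Lemma A2.* The policy $\pi_0$ is continuous. By compactness there are $\tau,c>0$ such that, for every $\omega$, the closed ball of radius $2\tau$ about $\pi_0(\omega)$ is interior to $A$ and $\partial_{aa}u\preceq-2cI$ on it. The loss $u(\omega,\pi_0(\omega))-u(\omega,a)$ has a positive lower bound where $|a-\pi_0(\omega)|\ge\tau$.

For small $\eta$, every maximizer of $U(x,\cdot)$ is therefore within $\tau$ of $\pi_0(\omega)$, and $\partial_{aa}U\preceq-cI$ on the larger ball. The maximizer is thus unique, and on that ball
$$c\,|a-\pi(x)|\le|\partial_aU(x,a)| .$$
Taking $a=\pi_0(\omega)$ gives $|\pi-\pi_0|\le C\eta$.

If $|\pi_0(\omega)-\pi_0(\hat\omega)|\le\tau$, we may take $a=\pi(\hat x)$. Since $\partial_aU(\hat x,\pi(\hat x))=0$, this gives $|\pi(x)-\pi(\hat x)|\le C|x-\hat x|$. For all other pairs, uniform continuity of $\pi_0$ bounds $|x-\hat x|$ away from zero, and the same estimate follows because $A$ is bounded. □

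*Proof of Lemma A3.* Call a component of $j\Psi$ *mixed* if it contains at least one derivative in $a$. By the implicit function theorem, $\pi$ is $C^{r-1}$ and $D\pi=-(\partial_{aa}\Psi)^{-1}\partial_{a\omega}\Psi$. This is a rational function of mixed components, homogeneous of degree zero. By the envelope theorem, the gradient of $\Psi(\omega,\pi(\omega))$ is $\partial_\omega\Psi$.

Higher derivatives of both functions arise by repeatedly applying $\partial_{\omega_i}+\langle\partial_i\pi,\partial_a\rangle$. This operation sends $\partial_\omega^\nu\Psi$ to $\partial_{\omega_i}\partial^\nu_\omega\Psi$ plus a rational function of mixed components that is homogeneous of degree one. It sends a homogeneous rational function of mixed components to another of the same degree. Each application raises the highest order of the derivatives involved by at most one, and the only denominators are powers of $\det\partial_{aa}\Psi$. Induction gives $\mathcal M$, $\mathcal P$, and the two identities. □
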